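\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{p_{\mathrm r}}
\newcommand{\GW}{G_{\mathrm W}}
\newcommand{\Fo}{\mathfrak F_0}
\newcommand{\Err}{\mathcal E}
\newcommand{\ts}{\mathsf T}

\begin{document}

\title[Truncation error of neural projected schemes]{A short truncation error analysis of neural projected schemes for one dimensional Wasserstein gradient flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the consistency theorem of Zuo, Zhao, Liu, Osher and Li for Wasserstein gradient flows projected onto two-layer ReLU networks. Subtracting the equations of two neighboring neurons yields one identity on each mesh cell, with a free affine function in it. One choice of this function gives the exact truncation error, and another gives second-order consistency. The bound has an explicit constant, uses only a bounded second derivative of the velocity, and requires no regularity of the reference density. The two unbounded cells are included in the analysis, so Gaussian reference measures are covered.
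\end{abstract}

\maketitle

\section{Introduction}

Many dissipative equations, among them the Fokker--Planck, porous medium and Keller--Segel equations, are gradient flows in the Wasserstein space \cite{AGS,Otto}. Their solutions can be represented by a map that transports a fixed reference density. If this map is a neural network, the natural gradient method \cite{Amari,LM} turns the flow into an ordinary differential equation for the network parameters \cite{LLZZ}.

Zuo, Zhao, Liu, Osher and Li \cite{ZZLOL} analyzed this scheme for two-layer ReLU networks on the line. Their main result, \cite[Theorem 3]{ZZLOL}, gives an exact formula for the squared local truncation error and bounds it by the fourth power of the mesh size. The proof starts from a projection principle for Riemannian submanifolds and a description of the tangent space of the network. It then solves a least squares problem on each cell, inserts a Taylor expansion into the solution, and estimates the resulting moments of the reference density. This suggests a question: \emph{can the formula and the bound both be read directly from the linear system that defines the scheme?}

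In this paper, we show that they can. The argument is as follows. The two equations of the $i$-th neuron say that the residual is orthogonal to affine functions on the half-line $(b_i,\infty)$. By subtraction, the same holds on the cell $(b_i,b_{i+1})$. The theorem of Pythagoras then gives an identity containing an arbitrary affine function. The zero function yields the error formula, and a tangent line yields the bound. This proves Theorem \ref{thm:main}. The printed statement in \cite{ZZLOL} needs some care at the unbounded cells and in its prefactor, which we explain in Remark \ref{rem:compare}.

The ingredients are classical. ReLU networks are closely related to linear finite elements \cite{HLXZ}, and moving their weights and nodes by residual minimization is the moving finite element method of Miller and Miller \cite{MM}; see the survey \cite{HPU}. The observation that these equations decouple into cells in one dimension goes back to Wathen and Baines \cite{WB}. Comparing a Galerkin solution with a convenient competitor is the idea of C\'ea's lemma \cite{Cea}. It also appears in \cite[Section 4.3]{ZZLOL}, where it is used to read off the orders of consistency without constants. Error estimates over time for other parameterized transport maps can be found in \cite{LLZZ,JLWYZ,GMPR}.

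Our contribution is the shorter route. Compared with \cite{ZZLOL}, which contains the only earlier proof known to us, we use no Riemannian geometry, do not determine the tangent space, and neither solve for nor expand the projected vector. Even if the expansion in \cite{ZZLOL} were replaced by a standard interpolation estimate, the steps preceding it would remain; here one subtraction takes their place. The shorter proof also needs less. The cubic Taylor remainder in \cite{ZZLOL} requires more than a bounded second derivative, and the moment estimates there use the smoothness of the reference density. Neither enters our argument.

Section \ref{sec:review} recalls the scheme. Section \ref{sec:analysis} proves the theorem and then records some by-products. Section \ref{sec:examples} treats the Gaussian and uniform reference measures.

\section{Review of neural projected Wasserstein gradient flows}\label{sec:review}

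In this section, we fix notation and recall the definitions of \cite{ZZLOL}.

\subsection{ReLU mapping functions}
Let $\pr$ be a probability density on $\R$ with finite second moment. Write $d\mu=\pr\,dz$, and let $\Fo$ be its distribution function. The network is
\begin{equation*}
f_\theta(z)=\frac1N\sum_{i=1}^N a_i\max\{z-b_i,0\},\qquad \theta=(a,b),\quad b_1<\dots<b_N .
\end{equation*}
Away from the nodes $b_i$, its parameter derivatives are
\begin{equation}\label{eq:der}
\partial_{a_i}f_\theta(z)=\frac{z-b_i}{N}\,\mathbf 1_{(b_i,\infty)}(z),\qquad
\partial_{b_i}f_\theta(z)=-\frac{a_i}{N}\,\mathbf 1_{(b_i,\infty)}(z).
\end{equation}
Set $b_{N+1}=+\infty$. On the cell $I_i=(b_i,b_{i+1})$, $1\le i\le N$, the map $f_\theta$ is affine with slope $s_i=\frac1N\sum_{j\le i}a_j$. Put $S=\max_i|s_i|$. The weights in \cite{ZZLOL} are nonnegative, and then $S=\frac1N\sum_{j=1}^Na_j$.

\subsection{Neural mapping metric and projected dynamics}
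The neural mapping metric is the Gram matrix
\[
\GW(\theta)=\int\nabla_\theta f_\theta\,\nabla_\theta f_\theta^{\ts}\,d\mu .
\]
As in \cite[Section 3.3]{ZZLOL}, we assume that it is positive definite. By \eqref{eq:der}, this amounts to
\[
a_i\neq0\quad\text{and}\quad\mu(I_i)>0\qquad\text{for }1\le i\le N .
\]
Indeed, if either condition fails, the functions $\partial_{b_i}f_\theta$ are linearly dependent in $L^2(\mu)$. If both hold, restricting a linear relation to $I_1,I_2,\dots$ in turn shows that it is trivial.

\begin{definition}[Projected vector and local truncation error]\label{def:proj}
Given a velocity $v\in L^2({f_\theta}_\#\pr)$, let $u=v\circ f_\theta$ be its Lagrangian form. The projected vector is $w=\dot\theta^{\ts}\nabla_\theta f_\theta$, where
\begin{equation}\label{eq:system}
\GW(\theta)\,\dot\theta=\int u\,\nabla_\theta f_\theta\,d\mu .
\end{equation}
The squared local truncation error is $\Err(v)=\int(u-w)^2\,d\mu$.
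\end{definition}

For an energy $\mathcal F$ and $v=-\partial_x\frac{\delta\mathcal F}{\delta p}$, equation \eqref{eq:system} is the neural projected gradient flow. For any $v$, it is the system of normal equations for minimizing $\int(u-w)^2d\mu$ over $\dot\theta$. In \cite{ZZLOL}, the vector $w$ is regarded as a function of $x=f_\theta(z)$ and denoted by $\nabla_\theta H(\theta)$. In that notation,
\[
\Err(v)=\|v-\nabla_\theta H(\theta)\|^2_{L^2({f_\theta}_\#\pr)} .
\]

\section{Numerical analysis of the projected dynamics}\label{sec:analysis}

In this section, we prove the consistency theorem. The whole proof is in Section \ref{sec:main}; the other two subsections are not needed for it.

\subsection{Truncation error for a general tangent vector}\label{sec:main}
Write $\langle g,h\rangle_i=\int_{I_i}gh\,d\mu$, with norm $\|\cdot\|_i$, and let $m_i$ be the center of mass of $\mu$ in $I_i$. Given a mesh size $\Delta b>0$, we call a cell \emph{short} if its mass is carried by a subinterval of length at most $\Delta b$. In particular, every cell with $b_{i+1}-b_i\le\Delta b$ is short.

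\begin{theorem}[Exact truncation error and second-order consistency]\label{thm:main}
For every $v\in L^2({f_\theta}_\#\pr)$,
\begin{equation}\label{eq:exact}
\Err(v)=v(0)^2\,\Fo(b_1)+\sum_{i=1}^NE_i,
\end{equation}
where, with $u=v\circ f_\theta$,
\begin{equation*}
E_i=\int_{I_i}u^2\,d\mu
-\frac{\bigl(\int_{I_i}u\,(z-m_i)\,d\mu\bigr)^2}{\int_{I_i}(z-m_i)^2\,d\mu}
-\frac{\bigl(\int_{I_i}u\,d\mu\bigr)^2}{\Fo(b_{i+1})-\Fo(b_i)} .
\end{equation*}
If $v$ has a bounded second derivative, then for every $i$ and every $c\in[b_i,b_{i+1})$,
\begin{equation}\label{eq:cell}
E_i\le\frac14\,s_i^4\,\|v''\|_\infty^2\int_{I_i}(z-c)^4\,d\mu ,
\end{equation}
and consequently
\begin{equation}\label{eq:order}
\sum_{I_i\ \mathrm{short}}E_i\le\frac1{64}\,S^4\,\|v''\|_\infty^2\,\Delta b^4 .
\end{equation}
When all cells are short and $\Fo(b_1)=0$, the left side of \eqref{eq:order} is $\Err(v)$.
\end{theorem}

\begin{proof}
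Put $r=u-w$, so that \eqref{eq:system} reads $\int r\,\nabla_\theta f_\theta\,d\mu=0$. By \eqref{eq:der} and $a_i\ne0$, the two equations of neuron $i$ say that $\int_{b_i}^\infty r\ell\,d\mu=0$ for every affine function $\ell$. This holds trivially for $i=N+1$ as well. Subtracting consecutive equations gives $\langle r,\ell\rangle_i=0$. Since $w$ is affine on $I_i$, the theorem of Pythagoras yields
\begin{equation}\label{eq:key}
\|r\|_i^2=\|u-\ell\|_i^2-\|w-\ell\|_i^2\qquad\text{for every affine }\ell .
\end{equation}

First take $\ell=0$. The functions $1$ and $z-m_i$ form an orthogonal basis of the affine functions on $I_i$, and $w$ has the same inner products with them as $u$. Computing $\|w\|_i^2$ in this basis gives $\|r\|_i^2=E_i$. To the left of $b_1$ we have $f_\theta=w=0$, so $r=v(0)$. This proves \eqref{eq:exact}.

Next let $\ell$ be the tangent line of $u|_{[b_i,b_{i+1})}$ at $c$. On $I_i$ we have $u''=s_i^2\,v''\circ f_\theta$, so $|u-\ell|\le\frac12s_i^2\|v''\|_\infty(z-c)^2$, and \eqref{eq:key} gives \eqref{eq:cell}. In a short cell, let $c$ be the midpoint of the subinterval carrying the mass. The integral in \eqref{eq:cell} is then at most $(\Delta b/2)^4\mu(I_i)$, and summation gives \eqref{eq:order}.
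\end{proof}

\begin{remark}[Comparison with the original statement]\label{rem:compare}
In \cite[Theorem 3]{ZZLOL}, the error is given as $\sum_{i=1}^NE_i$. It is estimated as $\frac14S^2\|v''\|_\infty\,O(\Delta b^4)$ under the hypothesis that $b_{i+1}-b_i<\Delta b$ for all $i$. There are three differences in form.
\begin{enumerate}
\item The term $v(0)^2\Fo(b_1)$ is absent there. It vanishes under the standing assumption of \cite[Section 3.1]{ZZLOL} that $f_\theta$ is invertible on the latent space, because $f_\theta$ is constant on $(-\infty,b_1]$. If $\Fo(b_1)>0$, it cannot be dropped, as $v\equiv1$ shows.
\item Since $b_{N+1}=+\infty$, the mesh hypothesis cannot hold literally for $i=N$. The original proof treats every cell as having length $O(\Delta b)$, and our notion of a short cell makes this meaningful for $I_N$. With no condition on $I_N$ the estimate is false; see Section \ref{sec:uniform}. Note that \eqref{eq:exact} and \eqref{eq:cell} need no mesh hypothesis.
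\item Estimate \eqref{eq:order} gives the printed one, with implied constant $S^2\|v''\|_\infty/16$. This constant has to depend on $v$, since $\Err$ is quadratic in $v$. The powers in \eqref{eq:order} agree with those in the last display of the original proof.
\end{enumerate}
\end{remark}

\subsection{The leading term of the error}
The expansion in \cite{ZZLOL} also identifies the leading term of $E_i$. A third choice of $\ell$ in \eqref{eq:key} recovers it without a remainder. The device, interpolation at the zeros of an extremal polynomial, is classical; compare Phillips \cite{Phillips}.

\begin{proposition}[Two-sided error estimate]\label{prop:sharp}
Let $v\in C^2$ and $\int_{I_i}z^4d\mu<\infty$. Let $q_i$ be the monic quadratic that is orthogonal to affine functions for $\langle\cdot,\cdot\rangle_i$. If $0\le\lambda\le|v''|\le\Lambda$ on $f_\theta(I_i)$, then
\[
\tfrac14s_i^4\lambda^2\|q_i\|_i^2\le E_i\le\tfrac14s_i^4\Lambda^2\|q_i\|_i^2 .
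\]
\end{proposition}

\begin{proof}
The polynomial $q_i$ changes sign twice in $I_i$. Otherwise its product with some nonzero affine function would be nonnegative on $I_i$, contradicting orthogonality. Let $\ell$ interpolate $u$ at these two zeros. The Lagrange remainder formula gives $u(z)-\ell(z)=\frac12u''(\eta_z)q_i(z)$ with $\eta_z\in I_i$, so \eqref{eq:key} yields the upper bound. For the lower bound we may assume $s_i^2\lambda>0$. Then $u''$ has one sign on $I_i$, and
\[
\|r\|_i\|q_i\|_i\ge|\langle r,q_i\rangle_i|=|\langle u-\ell,q_i\rangle_i|\ge\tfrac12s_i^2\lambda\|q_i\|_i^2 .\qedhere
\]
\end{proof}

\subsection{The first-order scheme and the inverse metric}
We now freeze the weights, so that $\nabla_\theta$ is replaced by $\nabla_b$ in $\GW$ and in Definition \ref{def:proj}. Denote the resulting metric by $G_b$ and the error by $\Err_b(v)$. The inverse formula below is \cite[Theorem 2]{ZZLOL}; the same tridiagonal structure occurs in \cite[Lemma 5.1]{CDFH}.

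\begin{proposition}[Updating the nodes only]
If $v'$ is bounded, all cells are short and $\Fo(b_1)=0$, then
\[
\Err_b(v)\le\tfrac14S^2\|v'\|_\infty^2\,\Delta b^2 .
\]
Moreover, for any mesh,
\[
G_b^{-1}=\sum_{i=1}^N\frac{d_id_i^{\ts}}{\mu(I_i)},\qquad
d_i=N\Bigl(\frac{e_{i+1}}{a_{i+1}}-\frac{e_i}{a_i}\Bigr),
\]
where $e_1,\dots,e_N$ is the standard basis of $\R^N$ and the term with index $N+1$ is omitted.
\end{proposition}

\begin{proof}
By \eqref{eq:der}, $d_i^{\ts}\nabla_bf_\theta=\mathbf 1_{I_i}$ almost everywhere. Hence $\langle r,1\rangle_i=0$. As $w$ is now constant on $I_i$, identity \eqref{eq:key} holds for constant $\ell$. Take $\ell=u(c)$ with the same midpoint $c$ as before, use $|u-\ell|\le S\|v'\|_\infty\Delta b/2$, and sum over the cells. Finally, the matrix $D$ with columns $d_i$ satisfies $D^{\ts}G_bD=\operatorname{diag}(\mu(I_i))$. Inverting this relation gives the formula for $G_b^{-1}$.
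\end{proof}

\section{Examples}\label{sec:examples}

In this section, we apply Theorem \ref{thm:main} to two reference measures.

\subsection{Gaussian reference measure}
Let $\pr$ be the standard Gaussian density, as in most experiments of \cite{ZZLOL}. Suppose that $b_{i+1}-b_i\le\Delta b<1$ for $i<N$, and that $b_1\le-B$ and $b_N\ge B$ for some $B\ge0$. Since $\pr(b+t)\le e^{-b^2/2}\pr(t)$ for $b,t\ge0$, we have
\[
\Fo(b_1)\le\tfrac12e^{-B^2/2},\qquad\int_{I_N}(z-b_N)^4\,d\mu\le\tfrac32e^{-B^2/2}.
\]
Apply \eqref{eq:order} to the bounded cells and \eqref{eq:cell} with $c=b_N$ to the last one. This gives
\[
\Err(v)\le\frac1{64}S^4\|v''\|_\infty^2\,\Delta b^4+\Bigl(\frac12v(0)^2+\frac38S^4\|v''\|_\infty^2\Bigr)e^{-B^2/2}.
\]
The scheme is therefore second-order consistent on the whole line once $B^2\ge8\log(1/\Delta b)$.

\subsection{Uniform reference measure}\label{sec:uniform}
Let $\pr$ be uniform on $[0,1]$, and take $a_i=1$, $b_1=0$ and $v(x)=x^2$. Then $s_i=i/N$ and $S=1$. If $h_i$ is the length of $I_i\cap[0,1]$, then $q_i=(z-m_i)^2-h_i^2/12$, and Proposition \ref{prop:sharp} gives
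\[
E_i=\Bigl(\frac iN\Bigr)^4\frac{h_i^5}{180}.
\]
For $b_i=(i-1)/N$ and $\Delta b=1/N$, we obtain $\Err(v)\ge\Delta b^4/900$. Thus the order in \eqref{eq:order} is optimal. If instead the nodes are equally spaced from $b_1=0$ to $b_N=1/2$, all finite gaps tend to zero while $E_N=1/5760$ for every $N\ge2$. Thus a condition on the last cell is necessary.

\section{Discussion}

The exact truncation error and its second-order bound are two instances of identity \eqref{eq:key}. Like the original theorem, Theorem \ref{thm:main} concerns a prescribed velocity at one instant. For the Fokker--Planck equation, it applies to $v=-V'-\gamma(\log p)'$ whenever $p$ is a smooth positive density and $V'''+\gamma(\log p)'''$ is bounded. The density of ${f_\theta}_\#\pr$ itself generally has jumps and cannot be used as this $p$. Convergence of the projected diffusion over a time interval would need a further argument, which we do not give here.

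\end{document}
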